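# Measuring dependence with error bars: limit laws for the maximal information coefficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximal information coefficient (MIC) scores a pair of variables by searching over all grids with at most $B(n)$ cells. The main theorem of Reshef, Reshef, Finucane, Sabeti and Mitzenmacher asserts that MIC, and other functions of the sample characteristic matrix, converge in probability to their population values. We strengthen this law of large numbers to a distributional limit theorem.

For every distribution and every grid budget, each convex monotone function of the matrix, MIC included, has variance $O(1/n)$. For every distribution with a density, however rough, and every diverging $B(n)=o(n)$, its fluctuations are asymptotically those of a maximum of shifted Gaussians. They are Gaussian when a certain population optimizer is unique, which is the generic case. For MIC the same description covers mixtures of densities with noiseless functional relationships. Finally, for dependent pairs with a positive Lipschitz density, we show that MIC can be centered at its population value without shifting the limit exactly when $n^{1/4}\ll B(n)\ll\sqrt n/\log n$. This yields confidence intervals.

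## 1 Introduction

An analyst who ranks thousands of variable pairs by a measure of dependence needs to know how far each score would move in a new sample. Consistency does not answer this question, since it gives neither the size nor the shape of the error. We answer it here for the maximal information coefficient [1].

Reshef et al. [2] identified the population value $\mathrm{MIC}_*$ of this statistic. Their main theorem (Theorem 1 of the arXiv version) states that a large class of functions of the sample characteristic matrix are consistent when $B(n)\to\infty$ and $B(n)=O(n^{1-\varepsilon})$. Lazarsfeld and Johnson [3] found an error in the proof. They recovered the result for $B(n)=O(n^\alpha)$ with $\alpha<1/2$, with entrywise error $O(n^{-u})$ for some $u>0$, and left the remaining range open. Lazarsfeld, Johnson and Adeniran [4] observed that one data point changes MIC by $O(\log n/n)$. This gives a variance bound of $O(\log^2n/n)$, as for plug-in entropy [5]. Central limit theorems are known for information estimates with bins fixed in advance [6], but we know of none for MIC under dependence.

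We prove three results.

1. **A universal fluctuation bound.** MIC has standard deviation at most $C/\sqrt n$ for every distribution and budget, with $C$ absolute. This order is optimal.
2. **A limit theorem for all diverging budgets $B(n)=o(n)$.** It needs no smoothness and does not require finite mutual information. It includes the customary choice $B(n)=n^{0.6}$.
3. **A sharp window for centering at $\mathrm{MIC}_*$.** For smooth densities we find exactly when the bias is negligible. At $B(n)=n^{0.6}$ it is not, and the error has exact order $n^{-0.4}\log n$.

The first two results hold for all convex monotone functions in the class considered in [2].

The idea of applying the Efron–Stein inequality to a statistic minus its linear part comes from del Barrio and Loubes [7], who used it for optimal transport with a unique potential. Maxima of Gaussian processes are familiar as limits of optimal values over a fixed class [8]. Our class of grids grows too fast for that theory, and optimizers need not be unique. The main new steps are a bound on the influence of one point that is uniform over grids of all sizes, and a conditioning argument that handles ties.

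## 2 Preliminaries

Let $P$ be the law of $(X,Y)$, and let $D=(Z_1,\dots,Z_n)$, $n\ge2$, be an i.i.d. sample with empirical measure $P_n$. We write $Qg=\int g\,dQ$ and $\mathbb G_n=\sqrt n(P_n-P)$. For functions on the plane, $\|\cdot\|_q$ is the norm of $L^q(P)$. Logarithms are natural, and the positive constants $c,C$ may change from line to line.

A grid $G\in G(k,\ell)$ has $k\ge2$ rows and $\ell\ge2$ columns, possibly empty. Put $|G|=k\ell$ and $\|G\|=\min\{k,\ell\}$. We take all grid lines rational, which changes none of the suprema below and makes the set of grids countable. For a probability measure $Q$, let $I(Q|_G)$ be the mutual information between row and column, and set

$$I_Q(G)=\frac{I(Q|_G)}{\log\|G\|},\qquad M(Q)_{k,\ell}=\sup_{G\in G(k,\ell)}I_Q(G).$$

The population and sample *characteristic matrices* are $M=M(P)$ and $\widehat M=M(P_n)$. They lie in the space $m^\infty$ of bounded matrices with the supremum norm. The map $r_B$ sets all entries with $k\ell>B$ to zero. For a budget $B=B(n)\ge4$,

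$$\mathrm{MIC}_B=\max_{|G|\le B}I_{P_n}(G),\qquad \mathrm{MIC}_*=\sup_GI_P(G).$$

The estimator $\mathrm{MIC}_e$ of [2] restricts the maximum to grids whose finer axis is an equipartition of the sample.

The theorem of [2] concerns $F_n=f(r_B\widehat M)$, where $f:m^\infty\to\mathbb R$ is uniformly continuous and $f\circ r_i\to f$ pointwise. We call such an $f$ a **summary** if it is also convex and entrywise nondecreasing. A uniformly continuous convex function is Lipschitz, and we scale summaries to be 1-Lipschitz. MIC corresponds to $f(A)=\max\{0,\sup A\}$. Other summaries are single entries, weighted averages of entries, and the maximum edge value of [1].

## 3 The fluctuations of the characteristic matrix

We first define the population object that governs the fluctuations. We then state the limit theorem, show when its hypotheses hold, and specialize it to MIC.

### 3.1 Defining optimal scores

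The *score* of a grid is

$$\phi_G(z)=\frac1{\log\|G\|}\log\frac{P(\mathrm{cell}(z))}{P(\mathrm{row}(z))\,P(\mathrm{col}(z))},$$

taken to be zero on null cells. Thus $P\phi_G=I_P(G)$.

A *mixture* $\mu$ assigns nonnegative rational weights, of total $|\mu|\le1$, to finitely many grids. We define $\phi_\mu$ and $I_Q(\mu)$ by linearity. Let $\mathcal M_B$ be the set of mixtures of grids with at most $B$ cells. For a summary $f$ put

$$f^\circ(\mu)=\inf_{0\le A\le1}\Big\{f(A)-\sum_{k,\ell}\mu(G(k,\ell))A_{k,\ell}\Big\}.$$

For every $Q$ and every $B\le\infty$,

$$f(r_BM(Q))=\sup_{\mu\in\mathcal M_B}\{f^\circ(\mu)+I_Q(\mu)\}.\tag{1}$$

To see this, let $B$ be finite and put $A_0=r_BM(Q)$. Taking $A=A_0$ in the infimum gives "$\ge$". Conversely, a subgradient $w$ of the finite-dimensional function $f\circ r_B$ at $A_0$ has $w\ge0$ and $\sum w\le1$. It satisfies $f(A)\ge f(A_0)+\langle w,A-A_0\rangle$ for $A\ge0$. Placing weight at or just below $w_{k,\ell}$ on a nearly optimal $k$-by-$\ell$ grid gives "$\le$". The case $B=\infty$ follows by taking limits.

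**Definition.** A sequence of mixtures $\mu_m$ is *maximizing* if $f^\circ(\mu_m)+I_P(\mu_m)\to f(M)$. The set $\Phi_f$ of *optimal scores* consists of the $L^2(P)$ limits of $\phi_{\mu_m}$ along maximizing sequences. The pair $(f,P)$ is *tame* if the scores of every maximizing sequence have a convergent subsequence.

For a tame pair, a diagonal argument shows that $\Phi_f$ is nonempty and compact, and that

$$\lim_{\eta\downarrow0}\ \sup\{\operatorname{dist}(\phi_\mu,\Phi_f):f^\circ(\mu)+I_P(\mu)\ge f(M)-\eta\}=0.\tag{2}$$

The set $\Phi_f$ is also convex, because $f^\circ$ is concave.

### 3.2 The limit theorem

**Theorem 1.** *Let $f$ be a summary and $P$ any distribution on $\mathbb R^2$.*

*(a) For all $n$, $B$ and $q\ge2$, we have $\|F_n-\mathbb EF_n\|_q\le C_q/\sqrt n$, where $C_q$ depends only on $q$.*

*Now suppose that $B\to\infty$ and $B=o(n)$.*

*(b) $F_n\to f(M)$ in $L^1$. This part needs neither convexity nor monotonicity.*

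*(c) Let $(f,P)$ be tame and $\varepsilon>0$. There are functions $\psi_1,\dots,\psi_m$, independent of $n$ and each within $\varepsilon$ of $\Phi_f$ in $L^2(P)$, and constants $b_{n,j}$, such that*

$$\limsup_{n\to\infty}\ \mathbb P\Big(\Big|\sqrt n\,F_n-\max_{j\le m}\{b_{n,j}+\mathbb G_n\psi_j\}\Big|>\varepsilon\Big)\le\varepsilon.$$

*(d) If $(f,P)$ is tame and all optimal scores equal one function $\phi$ up to additive constants, then*

$$\big\|\sqrt n(F_n-\mathbb EF_n)-\mathbb G_n\phi\big\|_2\to0.$$

*In particular $n\operatorname{Var}F_n\to\operatorname{Var}_P\phi$ and $\sqrt n(F_n-\mathbb EF_n)\Rightarrow N(0,\operatorname{Var}_P\phi)$.*

Part (b) contains the statement of [2], including the range left open in [3]. It is the elementary part, and we obtain it along the way. The other parts describe the error at scale $n^{-1/2}$. In (c), the vector $(\mathbb G_n\psi_j)_j$ is asymptotically Gaussian by the ordinary central limit theorem.

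The proof is in Appendix A. The intuition is that replacing $Z_1$ by $Z'$ changes $I_{P_n}(G)$ by about $(\phi_G(Z')-\phi_G(Z_1))/n$, and that only nearly optimal grids matter. There are two obstacles.

First, a point landing in a nearly empty cell can have influence $\log n/n$, and the grid is chosen after seeing the data. We show that such cells have little population mass, simultaneously for all grids.

Second, for large budgets the gain from overfitting exceeds $n^{-1/2}$, so $I_{P_n}(G)$ cannot be linearized uniformly in $G$. We linearize only the one-point changes. The gain from overfitting is then absorbed into the deterministic centering.

### 3.3 Tameness and uniqueness

Let $s$ be the mass of the part of $P$ that is singular with respect to $P_X\otimes P_Y$. Let $S$ be a $P_X\otimes P_Y$-null set carrying that part. Every distribution with a density has $s=0$, as does every discrete distribution.

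For a partition $\pi$ of the $y$-axis into intervals $R_1,\dots,R_k$, let $a(y)$ be the index of the interval containing $y$. Put $p_a=\mathbb P(Y\in R_a)$ and $p_a(x)=\mathbb P(Y\in R_a\mid X=x)$. We call

$$\phi_\pi(x,y)=\frac1{\log k}\log\frac{p_{a(y)}(x)}{p_{a(y)}}$$

a *boundary score*, and likewise with the axes exchanged. These correspond to the boundary of the characteristic matrix studied in [2]. Let $\Phi$ be the set of $L^2(P)$ limits of $\phi_{G_m}$ along sequences with $I_P(G_m)\to\mathrm{MIC}_*$.

**Proposition 2.** *The pair $(f,P)$ is tame in each of the following cases.*

1. *$s=0$ and $f$ is any summary.*
2. *$s\le\mathrm{MIC}_*$ and $f$ is the MIC summary. Then $\Phi_f$ is the closed convex hull of $\Phi$. The set $\Phi$ consists of the boundary scores with mean $\mathrm{MIC}_*$, possibly together with $1_S$ when $s=\mathrm{MIC}_*$.*
3. *$P$ is arbitrary and $f$ depends only on entries with $\min\{k,\ell\}\le K$, for some $K$.*

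*Moreover, $s\le\mathrm{MIC}_*$ whenever the singular part is carried by countably many graphs $y=g_j(x)$ of Borel functions.*

*Proof.* See Appendix B. ∎

Uniqueness can fail, as Section 4.1 shows, but almost every small perturbation restores it.

**Proposition 3.** *Let $s=0$ and let $f$ be a summary. Let $g_1,g_2,\dots$ span a dense subspace of the mean-zero functions in $L^2(P)$, with $\sum_j\|g_j\|_\infty\le1/2$. Let the $\theta_j$ be independent and uniform on $[-1,1]$. Then, almost surely, Theorem 1(d) applies to the distribution $dP_\theta=(1+\sum_j\theta_jg_j)\,dP$.*

*Proof.* See Appendix C. ∎

### 3.4 Consequences for MIC

Let $\hat\phi_G$ be the score computed with $P_n$ in place of $P$. For a maximizing grid $\widehat G$, put $\hat\sigma^2=\operatorname{Var}_{P_n}\hat\phi_{\widehat G}$.

**Corollary 4.** *Suppose $s\le\mathrm{MIC}_*$, $B\to\infty$ and $B=o(n)$. If $\Phi=\{\phi_1,\dots,\phi_m\}$ is finite, there are constants $b_{n,j}$ with*

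$$\sqrt n\,\mathrm{MIC}_B=\max_j\{b_{n,j}+\mathbb G_n\phi_j\}+o_P(1).$$

*If $\Phi=\{\phi\}$ and $\sigma^2=\operatorname{Var}_P\phi$, then $\sqrt n(\mathrm{MIC}_B-\mathbb E\,\mathrm{MIC}_B)\Rightarrow N(0,\sigma^2)$ and $\hat\sigma^2\to\sigma^2$ in probability.*

*Proof.* See Appendix A.4. ∎

**Example.** Consider a signal-plus-noise mixture of the kind studied in [10]. Let $X$ be uniform on $[0,1]$. With probability $s\in(0,1)$ let $Y=X$, and otherwise let $Y$ be an independent uniform variable. Proposition 2 gives $\mathrm{MIC}_*\ge s$. By strict convexity of relative entropy, every nontrivial partition satisfies

$$P\phi_\pi\log k=\sum_ap_a\,\mathrm{KL}\big(s\delta_a+(1-s)p\,\|\,p\big)<s\log k.$$

So no boundary score is optimal, and $\Phi=\{1_S\}$. For every diverging $B=o(n)$,

$$\sqrt n(\mathrm{MIC}_B-\mathbb E\,\mathrm{MIC}_B)\Rightarrow N(0,s(1-s)).$$

In particular, the order in Theorem 1(a) cannot be improved.

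## 4 Estimating $\mathrm{MIC}_*$ with confidence

A confidence interval requires centering at $\mathrm{MIC}_*$ instead of at the mean. We now determine which budgets allow this for smooth distributions.

### 4.1 Centering at the population value

Let $W$ be the centered Gaussian process with covariance $\operatorname{Cov}_P(\phi,\phi')$. Put $U_n=\sup_\Phi\mathbb G_n\phi$ and $U=\sup_\Phi W(\phi)$, with both suprema taken over a fixed countable dense subset of $\Phi$.

**Theorem 5.** *Let $X,Y$ be dependent, with a strictly positive Lipschitz density on $[0,1]^2$, and let $B\to\infty$. Then $U_n\Rightarrow U$, and the following hold.*

*(a) If $B\le n^{1-\varepsilon}$, there are $c,C>0$, depending only on $P$ and $\varepsilon$, such that*

$$c\frac{B\log n}n-\frac C{B^2}-o_P(n^{-1/2})\ \le\ \mathrm{MIC}_B-\mathrm{MIC}_*-\frac{U_n}{\sqrt n}\ \le\ C\frac{B\log n}n-\frac c{B^2}+o_P(n^{-1/2}).$$

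*(b) We have $\sqrt n(\mathrm{MIC}_B-\mathrm{MIC}_*)\Rightarrow U$ if and only if*

$$B/n^{1/4}\to\infty\quad\text{and}\quad B\log n/\sqrt n\to0.\tag{3}$$

*(c) Under (3), also $\sqrt n(\mathrm{MIC}_e-\mathrm{MIC}_*)\Rightarrow U$.*

*Proof.* See Appendix D. ∎

Since the statistics depend only on ranks, it suffices that the marginals be continuous and the copula have such a density.

**Remark.** If $(X,Y)$ is also exchangeable, then $U$ is never normal, so uniqueness cannot be dropped from Theorem 1(d). Indeed, $\Phi$ contains a boundary score $\phi_\pi$ and its mirror image $\phi'$. If they were equal, each $p_a(x)$ would be continuous and piecewise constant, forcing $\phi_\pi=0$. So they are distinct, with equal means. Put $\sigma^2=\max_\Phi\operatorname{Var}_P\phi$. Then $U$ dominates a centered normal variable of variance $\sigma^2$. It also dominates $W((\phi_\pi+\phi')/2)$, whose variance is strictly smaller. These bounds on the two tails of $U$ are incompatible with normality.

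### 4.2 Choosing $B(n)$

Keep the hypotheses of Theorem 5 and let $B=\lfloor n^\alpha\rfloor$.

For $1/2\le\alpha<1$, the error $\mathrm{MIC}_B-\mathrm{MIC}_*$ is positive and of exact order $n^{\alpha-1}\log n$, with probability tending to one. For $\alpha<1/4$, it is negative and of exact order $n^{-2\alpha}$.

For $1/4<\alpha<1/2$ and $\Phi=\{\phi\}$, the interval $\mathrm{MIC}_B\pm z\hat\sigma/\sqrt n$ has asymptotic coverage $\mathbb P(|N(0,1)|\le z)$. Here $\sigma>0$: the function $k^{\phi_\pi}$ integrates to one under $P_X\otimes P_Y$, so a constant boundary score would be zero.

## 5 Conclusion

We have strengthened the consistency theorem for the characteristic matrix in three ways.

- Every summary fluctuates on a scale of at most $n^{-1/2}$, whatever the distribution and budget.
- For tame pairs, one set of optimal scores governs these fluctuations at every diverging sublinear budget.
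- For smooth dependent pairs, (3) is the exact range in which MIC has the limit $U$ around $\mathrm{MIC}_*$.

These results have limitations. The fluctuation statements require $f$ to be convex and monotone. For MIC and singular distributions with $s>\mathrm{MIC}_*$, we establish only parts (a) and (b) of Theorem 1. Our limit law for $\mathrm{MIC}_e$ is confined to the setting of Theorem 5, because changing one point can move every line of an equipartition.

## A Proof of Theorem 1

We first control the effect of one point on all grids at once, and then convert this control into a limit theorem. Facts about population scores are collected in Appendix E. In particular, each moment of $\phi_G$ is bounded uniformly in $G$ and $P$ (Lemma E.1).

We use four standard inequalities.

- **Efron–Stein** [11, Theorem 3.1]. If $F$ is a function of independent variables and $F^{(i)}$ results from resampling the $i$th, then $\operatorname{Var}F\le\sum_i\mathbb E(F-F^{(i)})_+^2$.
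- **Burkholder** [12]. Martingale differences satisfy $\|\sum d_i\|_q^2\le C_q\sum\|d_i\|_q^2$ for $q\ge2$.
- **Contraction** [13, Theorem 4.12]. For independent random signs $\epsilon_i$ and 1-Lipschitz maps $\varphi_i$ vanishing at zero, $\mathbb E\sup_t|\sum\epsilon_i\varphi_i(t_i)|\le2\,\mathbb E\sup_t|\sum\epsilon_it_i|$, with $t$ ranging over any bounded set.
- **Relative deviation** (Vapnik and Chervonenkis; see [14, Section 3]). If a countable class of sets has at most $\Pi$ traces on any $2n$ points, then $\mathbb P(\sup_A[P(A)-2P_n(A)]>t)\le4\Pi e^{-nt/8}$. Hence the positive part of this supremum has mean at most $8(1+\log4\Pi)/n$.

### A.1 The influence of one point

For a finite list of points, let $J_G$ be its length times its empirical mutual information on $G$, divided by $\log\|G\|$. Let $D_{-i}$ be the sample without $Z_i$, and define

$$\Delta^i_G(z)=J_G(D_{-i},z)-J_G(D_{-i}),\qquad\Lambda_G(z)=\max_i|\Delta^i_G(z)|.$$

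For a set $\Gamma$ put $N^i(\Gamma)=1+\#\{j\ne i:Z_j\in\Gamma\}$. For integers $m\ge1$ we have $m\log m-(m-1)\log(m-1)=\log m+1-e_m$ with $0\le e_m\le1/m$. Applying this to the cell, row and column of $z$, and to the total count, gives

$$\left|\Delta_G^i(z)\log\|G\|-\log\frac{n\,N^i(\mathrm{cell}(z))}{N^i(\mathrm{row}(z))\,N^i(\mathrm{col}(z))}\right|\le\frac2{N^i(\mathrm{cell}(z))}.\tag{4}$$

**Lemma A.1.** *For $q\ge1$ we have $\mathbb E\sup_G(P+P_n)\Lambda_G^q\le C_q$, where the supremum is over grids of all sizes.*

*Proof.* By symmetry, consider grids with $k=\|G\|$ rows. Put $N(\Gamma)=1+nP_n(\Gamma)$, so that $N/2\le N^i\le N$. Define

$$\lambda_G(z)=\log\frac{N(\mathrm{col}(z))}{N(\mathrm{cell}(z))},\qquad\lambda'_G(z)=\log\frac{n+1}{N(\mathrm{row}(z))}.$$

By (4), $\Lambda_G\log k\le\lambda_G+\lambda_G'+4$. The function $\lambda'_G$ is $\lambda$ for the same rows and a single column. It therefore suffices to treat $\lambda_G/\log k$ for $k$ rows and any number of columns.

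Fix $t\ge4$ and let $E_G=\{\lambda_G>t\log k\}$. A cell $\Gamma\subset E_G$ has $N(\Gamma)<k^{-t}N(\mathrm{col})$. Its column must contain a sample point, so $N(\mathrm{col})\le2nP_n(\mathrm{col})$. Summing over cells gives

$$\sum_{\Gamma\subset E_G}N(\Gamma)\le m:=\lfloor2nk^{1-t}\rfloor.$$

Thus $E_G$ consists of at most $m$ cells, and $P_n(E_G)\le m/n$. If $m=0$ it is empty. Otherwise $n/m\le k^{t-1}$.

A union of at most $m$ cells uses at most $m$ columns and $\min\{k,m\}$ rows. Choosing these intervals and then the cells shows that such unions have at most

$$\Pi=\binom{2n+2m}{2m}^2(ek)^m$$

traces on $2n$ points. Here $\log\Pi\le Cmt\log k$. The relative deviation inequality gives

$$\mathbb E\sup_{G\text{ with }k\text{ rows}}(P+P_n)(E_G)\le Ct\,k^{1-t}\log k.$$

The sum over $k\ge2$ is at most $Ct2^{-t}$. Integrating this tail bound against $qt^{q-1}\,dt$ proves the lemma. ∎

**Proof of part (a).** We treat any statistic

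$$F=\sup_{\mu\in\mathcal N}\{f^\circ(\mu)+I_{P_n}(\mu)\}\tag{5}$$

with $\mathcal N$ a nonempty deterministic family of mixtures. By (1), this includes $F_n$.

Let $\hat\mu$ be the first mixture, in a fixed enumeration, that comes within $n^{-2}$ of the supremum. It is a symmetric function of $D$. Let $D'$ result from replacing $Z_1$ by an independent copy $Z'$. Using $\hat\mu$ as a candidate for $D'$ gives

$$n(F(D)-F(D'))\le\sum_G\hat\mu(G)\big(\Delta^1_G(Z_1)-\Delta^1_G(Z')\big)+1/n.\tag{6}$$

Since $\Lambda_G$ is also symmetric in the sample,

$$\mathbb E\sum_G\hat\mu(G)\big(\Lambda_G(Z_1)^q+\Lambda_G(Z')^q\big)=\mathbb E\sum_G\hat\mu(G)(P_n+P)\Lambda_G^q\le C_q.$$

Jensen's inequality now bounds the $q$th moment of the positive part of the left side of (6). That side has a symmetric law, so $\|F(D)-F(D')\|_q\le C_q/n$. The Doob martingale differences of $F$ are conditional expectations of such resampling differences, and Burkholder's inequality completes the proof. ∎

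### A.2 Linearizing the influence

From now on $B=o(n)$. Put

$$\kappa=\sqrt{(B/n)\log(en/B)}\to0,\qquad T=\kappa^{-1/8}.$$

Let $\tilde\phi_G$ be $\phi_G$ clipped to $[-T,T]$, and put $\tilde\phi_\mu=\sum\mu(G)\tilde\phi_G$. Lemma E.1 gives $\sup_\mu\|\tilde\phi_\mu-\phi_\mu\|_2\to0$.

Let $\mathcal F$ consist of the functions $\sum\mu(G)g_G$, where $\mu\in\mathcal M_B$ and each $g_G$ is constant on the cells of $G$ with $|g_G|\le1$. The next lemma counts partitions in the manner of Lugosi and Nobel [9].

**Lemma A.2.** *For every Borel set $A$,*

$$\mathbb E\sup_{g\in\mathcal F}|(P_n-P)(g1_A)|+\mathbb E\sup_{g\in\mathcal F}|(P_n-P)g^2|\le C\kappa.$$

*Proof.* The class $\mathcal F$ lies in the convex hull of the $\pm1$-valued functions that are constant on the cells of some grid with $|G|\le B$. On $n$ points these have at most $B^2\binom{n+B}B^22^B\le e^{Cn\kappa^2}$ sign patterns. The sub-Gaussian maximal inequality gives $\mathbb E\sup_{\mathcal F}|n^{-1}\sum\epsilon_ig(Z_i)|\le C\kappa$. Now apply symmetrization and contraction. ∎

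**Lemma A.3.** *Let $\rho_G=\max_i|\Delta_G^i-\tilde\phi_G|$. Then $\mathbb E\sup_{|G|\le B}(P+P_n)\rho_G^2\to0$.*

*Proof.* Let $\tau=\sup_{\mathcal F}|(P_n-P)g|$ and $\gamma=\sqrt\kappa$. Call a set $\Gamma$ good if $nP(\Gamma)\ge1/\gamma$ and $|P_n(\Gamma)-P(\Gamma)|\le\gamma P(\Gamma)$. Call $z$ good for $G$ if its cell, row and column are all good.

The bad points form a union of cells of $P$-mass at most $3(\tau+B/n)/\gamma$. Their $P_n$-mass is larger by at most $\tau$. So the supremum $\beta$ of their $(P+P_n)$-mass over $|G|\le B$ satisfies $\mathbb E\beta\le C\sqrt\kappa$.

At a good point, (4) gives $|\Delta^i_G-\phi_G|\le C\gamma$ for all $i$. Hence

$$\rho_G\le C\gamma+(\Lambda_G-T)_+\le C\gamma+\Lambda_G^2/T.$$

At a bad point, $\rho_G\le\Lambda_G+T$. With $\Xi=\sup_G(P+P_n)\Lambda_G^4$, it follows that

$$(P+P_n)\rho_G^2\le C\big(\gamma^2+\Xi/T^2+\sqrt{\Xi\beta}+T^2\beta\big).$$

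The expectation of each term tends to zero, by Lemma A.1 and Cauchy–Schwarz. ∎

**Proof of part (b).** At $z=Z_i$, the second term inside the absolute value in (4) is $\hat\phi_G(Z_i)\log\|G\|$. Also $\sum_i1/N^i(\mathrm{cell}(Z_i))\le B$. Lemma A.3 therefore gives

$$\mathbb E\sup_{|G|\le B}P_n(\hat\phi_G-\tilde\phi_G)^2\to0.\tag{7}$$

We have $I_{P_n}(G)=P_n\hat\phi_G$, $I_P(G)=P\phi_G$ and $|(P_n-P)\tilde\phi_G|\le T\tau$. Thus

$$\xi_n:=\sup_{|G|\le B}|I_{P_n}(G)-I_P(G)|\to0\quad\text{in }L^1.\tag{8}$$

Since $\|r_B\widehat M-r_BM\|_\infty\le\xi_n$, uniform continuity gives $F_n-f(r_BM)\to0$ in probability. Finally, $f(r_BM)\to f(M)$, and $f$ is bounded on bounded sets. ∎

### A.3 Reduction to finitely many linear statistics

The next proposition is the core of the argument. We show that $F$ is nearly determined by the counts in a fixed finite partition, and that it is nearly a convex function of them.

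**Proposition A.4.** *Let $F$ be as in (5), with $\mathcal N=\mathcal N_n\subset\mathcal M_B$. Suppose that $\sup_{\mathcal N_n}\operatorname{dist}(\phi_\mu,\mathcal K)\to0$ for a compact convex set $\mathcal K\subset L^2(P)$. For every $\varepsilon>0$ there are a finite partition $\mathcal A$, elements $\phi_1,\dots,\phi_m\in\mathcal K$ and constants $b_{n,j}$ with the following properties. Writing $\bar\phi=\mathbb E_P[\phi\mid\mathcal A]$, we have $\|\phi_j-\bar\phi_j\|_2\le\varepsilon$ and*

$$\limsup_n\mathbb P\Big(\Big|\sqrt nF-\max_j\{b_{n,j}+\mathbb G_n\bar\phi_j\}\Big|>\varepsilon\Big)\le\varepsilon.$$

*Proof.* Fix $\delta>0$. By compactness, choose $\mathcal A=\{A_1,\dots,A_d\}$ with all $P(A_j)>0$ and $\|\phi-\bar\phi\|_2\le\delta$ on $\mathcal K$. Identify $\mathcal A$-measurable functions with vectors in $\mathbb R^d$. Put

$$\psi_\mu=\mathbb E_P[\tilde\phi_\mu\mid\mathcal A],\qquad g_\mu=\tilde\phi_\mu-\psi_\mu.$$

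Uniformly over $\mathcal N_n$, the vectors $\psi_\mu$ are bounded and lie within $o(1)$ of the compact convex set $\bar{\mathcal K}=\{\bar\phi:\phi\in\mathcal K\}$. Also $|g_\mu|\le2T$, $\|g_\mu\|_2\le\delta+o(1)$ and $P(g_\mu1_{A_j})=0$. Expanding $g_\mu$ and $g_\mu^2$ and using Lemma A.2, with $T^2\kappa\to0$, we get

$$\mathbb E\sup_{\mathcal N_n}|P_n(g_\mu1_{A_j})|=O(T\kappa),\qquad\mathbb E\sup_{\mathcal N_n}P_ng_\mu^2\le\delta^2+o(1).\tag{9}$$

Let $L_i$ be the index of the part containing $Z_i$, and let $L=(L_1,\dots,L_n)$. The vector $u=(\mathbb G_n1_{A_j})_{j\le d}$ is a function of $L$, and $\mathbb E|u|^2\le1$.

*Step 1: the labels nearly determine $F$.* Given $L$, the points are independent. Let $D''$ result from replacing $Z_1$ by a fresh draw $Z''$ from $P(\cdot\mid A_{L_1})$. Given $D$, the law of $Z''$ has density at most $1/\min_jP(A_j)$ with respect to $P$. Inequality (6) holds with $Z''$ in place of $Z'$, and $\psi_{\hat\mu}(Z_1)=\psi_{\hat\mu}(Z'')$. Lemma A.3 and symmetry in the sample therefore give

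$$n(F(D)-F(D''))\le g_{\hat\mu}(Z_1)-g_{\hat\mu}(Z'')+o_{L^2}(1).$$

By symmetry and (9), $\mathbb Eg_{\hat\mu}(Z_1)^2=\mathbb EP_ng_{\hat\mu}^2\le\delta^2+o(1)$. Similarly,

$$\mathbb Eg_{\hat\mu}(Z'')^2=\mathbb E\sum_j\frac{P_n(A_j)}{P(A_j)}P(g_{\hat\mu}^21_{A_j})\le\delta^2+o(1).$$

Efron–Stein, applied conditionally on $L$, yields

$$\sqrt n\,\big\|F-\mathbb E[F\mid L]\big\|_2\le2\delta+o(1).\tag{10}$$

*Step 2: separating out the counts.* For deterministic $v\in\mathbb R^d$ define

$$H_v=\sup_{\mu\in\mathcal N_n}\Big\{\sqrt n\big(f^\circ(\mu)+I_{P_n}(\mu)\big)+\langle\psi_\mu,v-u\rangle\Big\},\qquad h_n(v)=\mathbb EH_v.$$

Substituting $v=u$ in $H_v$ gives $\sqrt nF$. We claim that $\operatorname{Var}\mathbb E[H_v\mid L]\to0$ for each fixed $v$.

Choose a symmetric near-maximizer $\hat\mu_v$ as before, and write $g=g_{\hat\mu_v}$. Replace $Z_1$ by an independent $Z'\sim P$, with label $L'$. The change in $\langle\psi_{\hat\mu_v},u\rangle$ cancels the $\mathcal A$-measurable part of the score, so Lemma A.3 gives

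$$\sqrt n(H_v(D)-H_v(D'))\le g(Z_1)-g(Z')+o_{L^2}(1).$$

Take expectations given $(L,L')$. The left side becomes $\sqrt n$ times the change in $\mathbb E[H_v\mid L]$ caused by resampling $L_1$. On the right, $\mathbb E[g(Z')\mid D,L']=0$. Points with the same label are exchangeable given $L$, so

$$\mathbb E[g(Z_1)\mid L]=\mathbb E\left[\frac{P_n(g1_{A_{L_1}})}{P_n(A_{L_1})}\,\middle|\,L\right].$$

By Jensen's inequality, symmetry and (9), the second moment of this variable is at most

$$\mathbb E\sum_{j:P_n(A_j)>0}\frac{(P_n(g1_{A_j}))^2}{P_n(A_j)}\le2T\sum_j\mathbb E|P_n(g1_{A_j})|=O(T^2\kappa)\to0.$$

Efron–Stein, now applied to the independent labels, proves the claim.

The maps $v\mapsto H_v$ have a common deterministic Lipschitz constant. A finite net therefore shows that $\mathbb E[H_v\mid L]-h_n(v)\to0$ in probability, uniformly on bounded sets of $v$. Since $u$ is tight and is a function of $L$,

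$$\sqrt n\,\mathbb E[F\mid L]=h_n(u)+o_P(1).\tag{11}$$

*Step 3: the shape of $h_n$.* Using $\hat\mu_v$ as a candidate for $H_{v'}$ and taking expectations gives

$$h_n(v')\ge h_n(v)+\langle\mathbb E\psi_{\hat\mu_v},v'-v\rangle-n^{-2}.$$

Because $\bar{\mathcal K}$ is convex, the slope $\mathbb E\psi_{\hat\mu_v}$ is within $o(1)$ of it, uniformly in $v$. Choose a Euclidean $\delta^2$-net $\bar\phi_1,\dots,\bar\phi_m$ of $\bar{\mathcal K}$, and set

$$b_{n,j}=\min_{|v|\le1/\delta}\{h_n(v)-\langle\bar\phi_j,v\rangle\}.$$

For $|v|\le1/\delta$, using the net point closest to the slope at $v$ gives

$$0\le h_n(v)-\max_j\{b_{n,j}+\langle\bar\phi_j,v\rangle\}\le2\delta+o(1).$$

Finally, $\langle\bar\phi_j,u\rangle=\mathbb G_n\bar\phi_j$ and $\mathbb P(|u|>1/\delta)\le\delta^2$. Combine these facts with (10), (11) and Chebyshev's inequality, and take $\delta$ small. ∎

### A.4 Completing the proof

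**Part (c).** By (8), we can choose $\eta_n\to0$ with $\eta_n>f(M)-f(r_BM)$ such that

$$2\xi_n+f(M)-f(r_BM)<\eta_n$$

with probability tending to one. Let $\mathcal N_n$ consist of the $\mu\in\mathcal M_B$ with $f^\circ(\mu)+I_P(\mu)\ge f(M)-\eta_n$. On the event above, every other mixture in $\mathcal M_B$ has empirical value at most

$$f(M)-\eta_n+\xi_n<f(r_BM)-\xi_n\le F_n.$$

So $F_n$ equals the statistic (5) with probability tending to one. By (2), Proposition A.4 applies with $\mathcal K=\Phi_f$. ∎

**Part (d).** Now all the $\mathbb G_n\bar\phi_j$ equal $\mathbb G_n\bar\phi$, and $\operatorname{Var}\mathbb G_n(\phi-\bar\phi)\le\varepsilon^2$. Put $V_n=\sqrt nF_n-\mathbb G_n\phi$ and let $V_n'$ be an independent copy. Since $\varepsilon$ is arbitrary, $V_n-V_n'\to0$ in probability. We have $\phi\in L^4(P)$ by Lemma E.1 and Fatou's lemma, so part (a) bounds $V_n-V_n'$ in $L^4$. Hence $\operatorname{Var}V_n=\frac12\mathbb E(V_n-V_n')^2\to0$. ∎

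**Proof of Corollary 4.** For MIC, $f^\circ=0$. By (8) and Appendix B, $\operatorname{dist}(\phi_{\widehat G},\Phi)\to0$ in probability. Let $\mathcal N_{n,j}$ consist of the single grids with $|G|\le B$ and $\|\phi_G-\phi_j\|_2\le\eta_n$. If $\eta_n\to0$ slowly enough, these families are eventually nonempty, and their union contains $\widehat G$ with probability tending to one. Apply Proposition A.4 and the proof of part (d) to each family, with $\mathcal K=\{\phi_j\}$, and take the maximum over $j$.

When $\Phi=\{\phi\}$, normality is Theorem 1(d). Moreover, (7) and Lemma A.2 give

$$P_n\hat\phi_{\widehat G}^2=P\tilde\phi_{\widehat G}^2+o_P(1)=P\phi^2+o_P(1),$$

while $P_n\hat\phi_{\widehat G}=\mathrm{MIC}_B\to P\phi$ in probability. ∎

## B Proof of Proposition 2

Suppose first that $\|G_m\|\to\infty$. By Lemma E.1, for each $t>0$,

$$P(\phi_{G_m}>1+t)\to0,\qquad(P_X\otimes P_Y)(\phi_{G_m}>t)\to0.$$

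Off $S$, the measure $P$ is absolutely continuous with respect to $P_X\otimes P_Y$. So $(\phi_{G_m}-1_S)_+\to0$ in probability, and hence in $L^1(P)$. Using $|x|=2x_+-x$, we obtain

$$\|\phi_{G_m}-1_S\|_1=s-I_P(G_m)+o(1).\tag{12}$$

By the uniform moment bounds, convergence of scores in $L^1$ implies convergence in $L^2$.

*Case 1.* If $s=0$, then (12) shows that $\phi_G\to0$ as $\|G\|\to\infty$. With Lemma E.3, this makes the set of all grid scores totally bounded. Its closed convex hull is compact and contains every $\phi_\mu$.

*Case 2.* Let $I_P(G_m)\to\mathrm{MIC}_*$. If $\|G_m\|\to\infty$ along a subsequence, then (12) and $s\le\mathrm{MIC}_*$ force $s=\mathrm{MIC}_*$ and $\phi_{G_m}\to1_S$ along it.

Otherwise, pass to a subsequence on which $\|G_m\|=k$ is the number of rows, say, and the row partitions converge to some $\pi$ (Lemma E.3). Let $\mathcal G_m$ be generated by the columns of $G_m$. In the notation of Appendix E, Lemma E.2 gives $\|\phi_{G_m}-\phi_{\pi,\mathcal G_m}\|_2\to0$. Therefore

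$$\frac{\mathbb E\,\mathrm{KL}(p(X)\,\|\,p^{\mathcal G_m})}{\log k}=P\phi_\pi-P\phi_{\pi,\mathcal G_m}\le\mathrm{MIC}_*-I_P(G_m)+o(1)\to0.$$

Pinsker's inequality and Lemma E.2 give $\phi_{G_m}\to\phi_\pi$. Conversely, every boundary score with mean $\mathrm{MIC}_*$ belongs to $\Phi$, by Lemma E.3. Thus $\Phi$ has the stated form. It is compact, and the scores of nearly optimal grids approach it uniformly.

If $\mathrm{MIC}_*=0$, all scores vanish. Otherwise a maximizing sequence of mixtures has $|\mu_m|\to1$ and puts all but $o(1)$ of its weight on grids with $I_P(G)\ge\mathrm{MIC}_*-o(1)$. Its scores therefore approach the compact closed convex hull of $\Phi$. This proves tameness. Since $\Phi_f$ is closed, convex and contains $\Phi$, it equals that hull.

*Case 3.* Write $\mu=\mu'+\mu''$, where $\mu''$ is the part on grids with $\|G\|>K$. The scores $\phi_{\mu'}$ lie in a compact set, by Lemma E.3. Since $f^\circ(\mu)=f^\circ(\mu')-|\mu''|$, a maximizing sequence has $\sum\mu''(G)(1-I_P(G))\to0$. If $\mathrm{MIC}_*<1$, then $|\mu''|\to0$. If $\mathrm{MIC}_*=1$, Case 2 shows that $\phi_{\mu''}$ approaches the closed convex hull of $\Phi\cup\{0\}$. Either way the pair is tame.

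*Singular parts on graphs.* Suppose $s>0$, and let $P_s$ be the singular part. Its $y$-marginal has no atoms, because $P$ is absolutely continuous with respect to $P_X\otimes P_Y$ on each horizontal line of positive mass. Choose $\pi_k$ with $k$ rows, each of $P_s$-mass $s/k$.

Fix $0<t<1/2$. At most $k^{1-t}$ rows have $p_a>k^{t-1}$, and together they have $P_s$-mass at most $k^{-t}$. The union of the graphs has countable vertical sections. Hence, for $P_s$-almost every $(x,y)$ and all $k$,

$$p_{a(y)}(x)\ge\mathbb P(Y=y\mid X=x)>0.$$

It follows that $P_s(\phi_{\pi_k}\ge1-2t)\to s$. The negative part of $\phi_{\pi_k}$ has mean at most $1/\log k$, by Lemma E.1. So $\mathrm{MIC}_*\ge(1-2t)s$, and we let $t\to0$. ∎

## C Proof of Proposition 3

We use the standard link between differentiability of a value function and uniqueness of its optimizer. Each $P_\theta$ is equivalent to $P$, so it has $s=0$ and $(f,P_\theta)$ is tame.

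Fix all coordinates except $t=\theta_j$, and write $P_t$ for the resulting measure. The entropy of any finite partition under $P_t$ has second derivative

$$-\sum_\Gamma\frac{(P(g_j1_\Gamma))^2}{P_t(\Gamma)}\in[-1/2,0].$$

So $t\mapsto I_{P_t}(\mu)$ has second derivative at most 2 in absolute value. Its first derivative is $P(g_j\phi_\mu)$, with the score computed under $P_t$. Put $m(t)=f(M(P_t))$. By (1), $m(t)+t^2$ is convex, so $m$ is differentiable off a countable set.

Let $\phi$ be an optimal score for $P_t$. Taylor's formula along a corresponding maximizing sequence gives

$$m(t+h)\ge m(t)+hP(g_j\phi)-h^2.$$

Thus $P(g_j\phi)=m'(t)$ wherever the derivative exists. By Fubini's theorem, for almost every $\theta$ all the partial derivatives exist. The difference of two optimal scores is then orthogonal to every $g_j$, and so it is constant. ∎

## D Proof of Theorem 5

Here $s=0<\mathrm{MIC}_*$. By Appendix B and Lemma E.3, there is a $K$ such that every grid score or boundary score with mean at least $\mathrm{MIC}_*/2$ has normalization $\log k$ with $k\le K$. The set $\Phi$ consists of boundary scores. We ignore rows of probability zero.

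The ratio $p_a(x)/p_a$ is an average over $y\in R_a$ of the density of $P$ with respect to $P_X\otimes P_Y$. Therefore, uniformly over partitions,

$$c\le p_a(x)/p_a\le C,\qquad x\mapsto p_a(x)/p_a\text{ is }C\text{-Lipschitz}.\tag{13}$$

Functions on $[0,1]$ with a common bound and Lipschitz constant form a Donsker class, as do indicators of intervals. Products, finite sums and finite unions of uniformly bounded Donsker classes are Donsker [15, Sections 2.5–2.7 and 2.10]. Hence the boundary scores with $k\le K$ form a Donsker class. Thus $U_n\Rightarrow U$, and $\mathbb G_n$ is asymptotically equicontinuous on this class in the $L^2(P)$ metric.

**Upper bound in (a).** With probability tending to one, no two sample points have $x$-coordinates or $y$-coordinates within $n^{-3}$ of each other. We can then choose $\widehat G$ with all lines at multiples of $n^{-3}$ in $[0,1]$. By symmetry, suppose it has $k\le\ell$ rows, forming the partition $\hat\pi$.

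By (8), $P\phi_{\hat\pi}\ge I_P(\widehat G)\to\mathrm{MIC}_*$ in probability. So $k\le K$ with probability tending to one, and $\operatorname{dist}(\phi_{\hat\pi},\Phi)\to0$ in probability. Equicontinuity gives

$$P_n\phi_{\hat\pi}\le\mathrm{MIC}_*+U_n/\sqrt n+o_P(n^{-1/2}).$$

Let $\hat q_a(x)$ be the fraction of the points in the column of $x$ that lie in row $a$. In empty columns use any point mass. Since $\sum_a\hat p_a\log(\hat p_a/p_a)\ge0$ for the empirical row frequencies $\hat p_a$,

$$\mathrm{MIC}_B\le P_n\phi_{\hat\pi}+\frac1{\log k}P_n\log\frac{\hat q_{a(y)}(x)}{p_{a(y)}(x)}.$$

We bound the last term by the usual Hellinger argument for likelihood ratios (cf. [16]). For a fixed grid and a fixed $q$, put $d_H^2=\mathbb E\sum_a(\sqrt{q_a(X)}-\sqrt{p_a(X)})^2$. The square root of the one-point likelihood ratio has mean $1-d_H^2/2$. Markov's inequality gives

$$\mathbb P\big(P_n\log(q/p)>-d_H^2+t\big)\le e^{-nt/2}.$$

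There are at most $n^{CB}$ possibilities for $(\widehat G,\hat q)$. So, with probability tending to one,

$$P_n\log(\hat q/p)\le-d_H^2+CB\log n/n.$$

It remains to show that $d_H^2\ge c/B^2$. Bounding relative entropy by $\chi^2$ and using (13) gives

$$c\le P\phi_{\hat\pi}\log k\le C\sum_a\int|p_a(x)-p_a|\,dP_X.$$

So some $p_a(\cdot)$ has oscillation at least $c$ on $[0,1]$. Its oscillations $\omega_b$ on the $\ell$ columns sum to at least $c$. On column $b$, for any constant $q$, the Lipschitz bound gives

$$\int(p_a(x)-q)^2dx\ge c\int(p_a(x)-q)^2|p_a'(x)|\,dx\ge c\,\omega_b^3.$$

Hence $d_H^2\ge c\sum_b\omega_b^3\ge c/\ell^2\ge c/B^2$.

**Lower bound in (a).** Fix $\phi_\pi\in\Phi$, with $k$ rows, and let $\ell=\lfloor B/(3k)\rfloor$. Equipartition the sample into $\ell$ columns, up to rounding. Since $n/\ell\ge n^\varepsilon$, Chernoff's bound shows that all columns have width at most $C/\ell$ with probability tending to one.

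On each column set $q_a(x)=p_a(x_b)$, where $x_b$ is the leftmost sample coordinate in that column. Given the $X_i$, the variables $\log(q_{a(Y_i)}(X_i)/p_{a(Y_i)}(X_i))$ are independent. By (13) they are bounded by $C/\ell$ in absolute value and have means at least $-C/\ell^2$. Their average is therefore at least $-C/B^2-o_P(n^{-1/2})$.

Empirical frequencies maximize the likelihood in each column, and $\sum_a\hat p_a\log(\hat p_a/p_a)=O_P(1/n)$. So this grid $G$ satisfies

$$I_{P_n}(G)\ge P_n\phi_\pi+\frac{P_n\log(q/p)}{\log k}-O_P(1/n)\ge P_n\phi_\pi-\frac C{B^2}-o_P(n^{-1/2}).\tag{14}$$

We now spend the rest of the budget on isolating runs. Let $a$ be the heaviest row, so that $p_a\ge1/K$. The entropy of $\pi$ is at least $\mathrm{MIC}_*\log2$, so also $1-p_a\ge c$. By (13), $c_0\le p_a(x)\le1-c_0$ for some $c_0>0$ independent of the choice of $\phi_\pi\in\Phi$.

Let $r=\lfloor c_1\log n\rfloor$, with $c_1>0$ so small that $c_0^r\ge n^{-\varepsilon/2}$. Each column contains at least $n^\varepsilon/(2r)$ disjoint blocks of $r$ points that are consecutive in $x$-order. Given the $X_i$, these blocks lie entirely in row $a$ independently, each with probability at least $n^{-\varepsilon/2}$. The probability that some column has no such block is at most $\ell\exp(-n^{\varepsilon/2}/(2r))\to0$.

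Isolate one such block in each column with two extra lines. The new grid has at most $3k\ell\le B$ cells. On the isolated blocks, replace $q$ by the point mass at $a$. This raises $P_n\log(q/p)$ by at least

$$\frac{\ell r}n\log\frac1{1-c_0}\ge c\frac{B\log n}n.$$

The first inequality in (14) holds for the new grid and the new $q$. Hence

$$\mathrm{MIC}_B\ge\mathrm{MIC}_*+\frac{\mathbb G_n\phi_\pi}{\sqrt n}+c\frac{B\log n}n-\frac C{B^2}-o_P(n^{-1/2}),$$

with $c,C$ uniform over $\Phi$. Take the maximum over a finite net of the compact set $\Phi$, and let its mesh tend to zero using equicontinuity. This proves (a).

**Part (b).** Sufficiency follows from (a). If (3) fails, then along a subsequence either $B\le Cn^{1/4}$ or $B\ge c\sqrt n/\log n$. In the first case, (a) gives

$$\sqrt n(\mathrm{MIC}_B-\mathrm{MIC}_*)\le U_n-c'+o_P(1)$$

for some $c'>0$. In the second case, apply (a) to the budget $\lfloor c\sqrt n/\log n\rfloor$ and use monotonicity of $\mathrm{MIC}_B$ in $B$. This gives the lower bound $U_n+c'-o_P(1)$. Since $U_n\Rightarrow U$, either inequality rules out convergence to $U$.

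**Part (c).** We have $\mathrm{MIC}_e\le\mathrm{MIC}_B$, and for large $n$ the grid in (14) is among those searched by $\mathrm{MIC}_e$. Under (3), the upper bound in (a) and the net argument applied to (14) give $\sqrt n(\mathrm{MIC}_e-\mathrm{MIC}_*)=U_n+o_P(1)$. ∎

## E Information-theoretic lemmas

Let $\pi$ be a partition of the $y$-axis into $k\ge2$ intervals, possibly empty, and let $\mathcal G$ be a sub-$\sigma$-field of $\sigma(X)$. Put

$$p_a^{\mathcal G}=\mathbb P(Y\in R_a\mid\mathcal G),\qquad\phi_{\pi,\mathcal G}=\frac1{\log k}\log\frac{p^{\mathcal G}_{a(Y)}}{p_{a(Y)}}.$$

Up to exchanging the axes, all grid scores and boundary scores have this form.

**Lemma E.1.** *For $\phi=\phi_{\pi,\mathcal G}$ and $t>0$,*

$$P(\phi>t)\le k^{1-t},\qquad P(\phi<-t)\le k^{-t},\qquad(P_X\otimes P_Y)(\phi>t)\le k^{-t}.$$

*In particular $\|\phi\|_q\le C_q$ for every $q<\infty$.*

*Proof.* The first event implies $p_{a(Y)}<k^{-t}$. The second has probability $\mathbb E\sum_ap_a^{\mathcal G}1\{p_a^{\mathcal G}<k^{-t}p_a\}\le k^{-t}$. The third has product measure $\mathbb E\sum_ap_a1\{p_a<k^{-t}p_a^{\mathcal G}\}\le k^{-t}$. ∎

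**Lemma E.2.** *Let $(\pi,\mathcal G)$ and $(\pi',\mathcal G')$ both have $k$ rows, and mark quantities for the second pair with primes. If*

$$\mathbb P(a(Y)\ne a'(Y))\le\delta\quad\text{and}\quad\sum_a\mathbb E|p_a^{\mathcal G}-(p'_a)^{\mathcal G'}|\le\delta,$$

*then $\|\phi_{\pi,\mathcal G}-\phi_{\pi',\mathcal G'}\|_2\le C_k\delta^{1/12}$. When $\mathcal G=\mathcal G'$, the sum above is at most $2\,\mathbb P(a(Y)\ne a'(Y))$.*

*Proof.* Put $\gamma=\delta^{1/3}$. By Lemma E.1 we may assume $\gamma\le1/2$. Outside an event of probability at most $\delta+2k\gamma+\gamma$, the two row indices agree, both $p_{a(Y)}$ and $p_{a(Y)}^{\mathcal G}$ exceed $\gamma$, and both are within $\gamma^2$ of their primed versions. There the scores differ by at most $C\gamma$. On the exceptional event, use Cauchy–Schwarz and the fourth-moment bound of Lemma E.1. The last claim holds because conditional expectation is an $L^1$ contraction. ∎

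**Lemma E.3.** *Fix $k$.*

1. *Every sequence of $k$-interval partitions has a subsequence converging to such a partition, in the sense that $\mathbb P(a_m(Y)\ne a(Y))\to0$.*
2. *The grid scores with $\|G\|=k$ are totally bounded in $L^2(P)$.*
3. *Every boundary score with $k$ intervals is a limit of these grid scores. In particular $P\phi_\pi\le\mathrm{MIC}_*$.*

*Proof.* A partition is described by $k-1$ nested half-lines, where the empty set and the whole line are allowed. Pass to a subsequence along which each is monotone. This proves the first claim.

For the second, the first claim and Lemma E.2 let us fix $\pi$. It then suffices to show that the functions $p_a^{\mathcal G}$ are totally bounded in $L^1(P_X)$ as $\mathcal G$ ranges over column partitions. Approximate $p_a(x)$ in $L^1(P_X)$ by a $[0,1]$-valued step function with $J$ steps. Conditioning on the columns does not increase the error, and it produces a $[0,1]$-valued step function with at most $3J$ steps. Such functions form a totally bounded set, by the first claim applied to the $x$-axis.

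For the third, approximate $\pi$ by partitions with rational endpoints, and take increasing column partitions that generate the Borel sets. Martingale convergence and Lemma E.2 give the result. ∎
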